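# Optimal Similarity-preserving Receptive Fields are Binary on Curves and Hollow in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectifying neurons that preserve the similarity of their inputs develop receptive fields that tile the input manifold. What shape should these fields have? The existing theory predicts bell-shaped tuning, but it does so by replacing the quartic least-squares similarity matching objective with a quadratic surrogate. Here, we analyze the global optima of the original objective. We prove that, on every smooth compact manifold with any smooth positive sampling density, narrow optimal fields converge to a single profile that depends only on the dimension. This profile is never a bell. On curves, optimal neurons are binary. In dimension five and above, they are hollow: each fires on a sphere and is silent inside it. Five is the exact threshold. On rings and spheres, we also show that a single cell type is globally optimal at every field size, with or without a cost on activity.

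## 1 Introduction

Place cells, orientation-selective cells and frequency-tuned auditory cells each respond to a small part of a continuous stimulus space. A normative theory of such populations should explain both why their receptive fields cover the space and what profile each field has.

Nonnegative similarity-preserving mapping (NSM) is one such theory. It asks nonnegative outputs to reproduce, in least squares, the inner products of the inputs. This objective, also known as symmetric nonnegative matrix factorization, yields Hebbian/anti-Hebbian networks that have been used to model clustering, source separation and representational drift [2, 3, 4].

Sengupta et al. [1] connected NSM to manifold tiling. Because the objective is quartic in the activities, they passed to a low-power limit in which it is quadratic. On the ring, the 2-sphere and $SO(3)$, they showed that truncated cosines satisfy a necessary optimality condition for this surrogate. For the quartic problem, they solved a self-consistency equation on the ring numerically. Related work has developed semidefinite relaxations and online algorithms for quadratic objectives [5, 6], and has extended the convex formulation to other coding problems [7]. To our knowledge, the optimal fields of the least-squares objective on manifolds have remained unknown.

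In this paper, we show that they differ qualitatively from those of the surrogate. We establish:

- A universal optimal profile for arbitrary compact manifolds, unevenly sampled, with finitely many neurons and samples (Theorem 3).
- The closed form of this profile in dimension one and in all dimensions $d\ge5$, and the failure of bell-shaped tuning in every dimension (Theorem 2).
- Global optimality of a single cell type on rings and spheres at any field size, including the ring solutions described by the self-consistency equation of [1] (Theorem 4).

Several ingredients have precedents. Our variational problem for a single profile was solved in dimension one by Ghosh and Huang [8], who sought an optimal kernel for goodness-of-fit testing. Convexity at fixed center of mass, and the use of the squared radius to verify spherical minimizers, are known from aggregation models with a prescribed interaction kernel [9, 10]. In our problem, the kernel is generated by the unknown profile itself. The three-step random flight densities that we use were studied in [11].

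Sec. 2 sets up the objective. Sec. 3 gives a sufficient condition for optimality, and Sec. 4 solves it. Sec. 5 treats arbitrary manifolds, and Sec. 6 treats wide fields on spheres. Full proofs are in the Supplementary Material.

## 2 The Least-squares Similarity-preserving Objective

Let the columns of $\mathbf X$ be unit vectors $x_1,\dots,x_T\in\mathbb R^n$. Let $\mathbf Y\in\mathbb R^{m\times T}$ hold the responses of $m$ neurons, and let $\mathbf E$ be the all-ones matrix. For a threshold $0\le\alpha<1$, the problem is Eq. (2) of [1]:

$$\min_{\mathbf Y\ge0}\ \|\mathbf X^\top\mathbf X-\alpha\mathbf E-\mathbf Y^\top\mathbf Y\|_F^2 .\tag{NSM}$$

The inputs are drawn independently from a law $\mu$, and $\mu_T$ is their empirical measure. We allow $T=\infty$, meaning $\mu_T=\mu$. Put $\varepsilon=\sqrt{2(1-\alpha)}$, divide the outputs by $\sqrt{1-\alpha}$, and define

$$K(x,x')=1-\frac{|x-x'|^2}{\varepsilon^2},\qquad Q(x,x')=\sum_{a=1}^m y_a(x)y_a(x'),\qquad \langle f,g\rangle=\varepsilon^{-d}\iint fg\,d\mu_T\,d\mu_T ,$$

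where $d$ is the dimension of the data manifold. Then (NSM) is the minimization of

$$F(y)=\|Q\|^2-2\langle K,Q\rangle\tag{1}$$

over nonnegative $y_a\in L^2(\mu_T)$.

We describe each nonzero neuron by three quantities:

- Its *weight* $w_a=\varepsilon^{-d}(\int y_a\,d\mu_T)^2$ is its share of the total output similarity $\langle1,Q\rangle$.
- Its *center* $\bar x_a\in\mathbb R^n$ is the mean of $x$ under the probability measure proportional to $y_a\mu_T$.
- Its *profile* $q_a$ is the law of $(x-\bar x_a)/\varepsilon$ under the same measure.

Write $v(q)$ for the variance of $q$, the mean squared distance to its mean. Then $\langle K,Q\rangle=\sum_aw_a(1-2v(q_a))$.

**Proposition 1.** *Minimizers of $F$ exist. Each satisfies*

$$\langle Q-K,\ g\otimes y_a\rangle\ge0\quad\text{for all }g\ge0,\text{ with equality for }g=y_a,\tag{2}$$

*and each of its profiles is supported in the closed unit ball.*

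The proof is in Sec. A.1. Localization thus follows from the first-order conditions. The profile and the tiling require a global argument.

## 3 A Sufficient Optimality Condition

To identify a candidate, suppose that $\mathbb R^d$ is covered evenly by translates of one profile $q$, with weight $c$ per unit volume. The objective per unit volume is $c^2U(q)-2c(1-2v(q))$, where

$$U(q)=(2\pi)^{-d}\int|\hat q|^4=\|q*q\|_{L^2}^2 .$$

Optimizing over $c$ leaves the problem of maximizing

$$\Gamma(q)=\frac{1-2v(q)}{\sqrt{U(q)}}$$

over probability measures of finite variance. We set $\Gamma=0$ if $U=\infty$.

**Theorem 1.** *Let $d\ge1$.*

*(i) $\Gamma$ has a unique centered maximizer $p_d$. It is rotation invariant, has variance $d/(2d+8)$, and is supported in the open unit ball.*

*(ii) A symmetric probability measure $p$ with $v(p),U(p)<\infty$ is a dilate of $p_d$ if and only if*

$$(p*p*p)(z)\ \ge\ U(p)\left[1-\frac d8\left(\frac{|z|^2}{v(p)}-1\right)\right]\quad\text{for almost every }z.\tag{3}$$

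*(iii) Put $c_d=(1-2v(p_d))/U(p_d)$. For every centered probability measure $q$ of finite variance,*

$$\mathcal E(q):=\frac{c_d}{(2\pi)^d}\int\hat p_d^{\,2}|\hat q|^2-1+2v(q)\ \ge\ \frac{c_d}{(2\pi)^d}\int\hat p_d^{\,2}\,|\hat q-\hat p_d|^2 .\tag{4}$$

*The right side is positive unless $q=p_d$.*

The proof is in Sec. A.2. In network terms, the right side of (3) is a neuron's feedforward drive and the left side is the lateral inhibition it receives. The neuron can fire only where the two balance.

We write $Q_d=c_d\,p_d*p_d$ for the output similarity of this tiling. The quantity $\mathcal E(q)$ is the marginal cost of adding to it a neuron with profile $q$. Inequality (4) says that every other profile has a strictly positive cost. This will let us exclude mixtures of cell types and irregular arrangements.

## 4 Solution for the Optimal Profile

**Theorem 2.**

*(i) $p_1$ is uniform on an interval of length $L=\sqrt{6/5}$, and $Q_1(z)=L[L-|z|]_+$.*

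*(ii) For every $d\ge5$, $p_d$ is uniform on the sphere of radius $R_d=\sqrt{d/(2d+8)}$, and*

$$Q_d(z)\propto|z|^{-1}\big[4R_d^2-|z|^2\big]_+^{(d-3)/2}.$$

*(iii) For no $d\ge2$ does $p_d$ have a radially nonincreasing density. For $d=2,3,4$, it is not uniform on a sphere.*

### 4.1 Binary Fields in One Dimension

Let $p$ be uniform on $[-\frac12,\frac12]$. Then $v=\frac1{12}$ and $U=\frac23$, so the right side of (3) is $\frac34-z^2$. The left side is the quadratic B-spline

$$(p*p*p)(z)=\tfrac34-z^2+\tfrac32\big[|z|-\tfrac12\big]_+^2\qquad(|z|\le\tfrac32),$$

and vanishes for $|z|>\frac32$. Hence (3) holds, and rescaling to variance $\frac1{10}$ proves (i). This recovers the kernel of [8]. Inhibition cancels the parabolic drive exactly across the whole field.

### 4.2 Hollow Fields in Higher Dimensions

Let $\sigma$ be uniform on the unit sphere of $\mathbb R^d$, and write $(\sigma*\sigma*\sigma)(z)=f(|z|^2)$. Condition (3) says that $f$ lies above its tangent at $1$. In Sec. A.3, we verify this by direct integration for $d=5$, and by a differential equation for $f$ when $d\ge6$.

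Part (ii) is also a sharp inequality of independent interest. Among probability measures of given variance in $\mathbb R^d$, $d\ge5$, spheres uniquely minimize $\int|\hat q|^4$. Equivalently, they maximize the Rényi 2-entropy of the sum of two independent copies.

Part (iii) is proved in Sec. A.4. A nonincreasing profile would force equality in (3) on a whole ball, and a scaling identity rules this out for $d\ge2$.

## 5 Solution for Arbitrary Manifolds

Let $M$ be a smooth compact $d$-dimensional submanifold, without boundary, of the unit sphere in $\mathbb R^n$. Let $\mu=\rho\,\mathrm{vol}$ with $\rho$ smooth and positive. We measure the distance from a profile to $p_d$ by

$$\Delta(q)=\min_\iota W_1(q,\iota_\#p_d),$$

where $W_1$ is the Wasserstein distance and $\iota$ ranges over linear isometries $\mathbb R^d\to\mathbb R^n$. We regard radial functions as functions of the radius.

**Theorem 3.** *Let $\varepsilon\to0$ with $m\varepsilon^d\to\infty$ and $T\varepsilon^d\to\infty$. For any choice of global minimizers $y$ of (NSM), the following limits hold in probability.*

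*(i) Optimal value:*
$$F(y)\to-\int_{\mathbb R^d}Q_d^2\ \int_M\rho^2\,d\mathrm{vol}.$$

*(ii) Universal profile:*
$$\sum_aw_a\,\Delta(q_a)\to0 .$$

*(iii) Tiling: for every continuous $\varphi$ on $\mathbb R^n$,*
$$\sum_aw_a\,\varphi(\bar x_a)\to c_d\int_M\varphi\rho^2\,d\mathrm{vol}.$$

*(iv) Universal similarity: if $T=\infty$, then $\big\|Q-Q_d(|x-x'|/\varepsilon)\big\|\to0$.*

The hypotheses ask only that the numbers of neurons and of samples per field volume diverge, however slowly. By (iii), the total weight has a positive limit, so (ii) describes all but a vanishing share of the population. By (iv), the learned similarity depends on neither curvature nor sampling density.

**Corollary 1.** *In Theorem 3, let $T=\infty$.*

*(i) If $d=1$, let $I_a=\{x\in M:|x-\bar x_a|\le\varepsilon L/2\}$. There are constants $h_a\ge0$ such that*
$$\sum_a\int y_a^2\,d\mu\to\frac65,\qquad\sum_a\int\big(y_a-h_a\mathbf 1_{I_a}\big)^2d\mu\to0 .$$

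*(ii) If $d\ge5$, then $\sum_a\int y_a^2\,d\mu\to\infty$.*

On curves, therefore, the firing rates themselves become binary. In high dimensions, the rescaled power diverges as activity concentrates on thin shells.

To prove Theorem 3 (Sec. A.5), we complete the square in (1) around a smoothed version of $Q_d$. The remainder is a sum of single-neuron costs, and (4) controls each of them in the limit. Corollary 1 (Sec. A.6) uses, in addition, a Sobolev estimate derived from (2).

## 6 Solution on Rings and Spheres at Any Field Size

Now let $\mu$ be uniform on $S^d\subset\mathbb R^{d+1}$, $d\ge1$. Fix $0\le\alpha<1$ and return to unscaled outputs.

To allow a continuum of neurons, we define a *code* as a finite measure $w$ on the probability measures $q$ on $S^d$, such that $Q=\int q\otimes q\,dw$ has a density in $L^2(\mu\otimes\mu)$. An ordinary neuron $y_a$ is an atom of mass $(\int y_a\,d\mu)^2$ at $q\propto y_a\mu$. With an activity cost $\lambda\ge0$, the objective is

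$$F_\lambda(w)=\iint Q^2\,d\mu\,d\mu+2\int\Big(\lambda\|q\|_{L^2(\mu)}^2-|\bar q|^2+\alpha\Big)\,dw(q).\tag{5}$$

Here $\bar q$ is the mean of $q$, and the term in $\lambda$ is omitted if $\lambda=0$. This is the Lagrangian form of problem NSM-0 of [1]. A measure is called *zonal* if it is invariant under the orthogonal maps fixing some unit vector $e$.

**Theorem 4.**

*(i) Unless the zero code is optimal, $F_\lambda$ is minimized by a code spread uniformly over the rotations of one zonal measure $p$. For such codes, the first-order condition (Eq. (16) below) is sufficient for global optimality. All optimal codes have the same $Q$. If $\lambda>0$, almost every neuron of every optimal code is a rotation of $p$.*

*(ii) Let $d\ge5$ and $\lambda=0$. There is $\alpha_d<1$ such that, for $\alpha_d<\alpha<1$, one can take $p$ uniform on a sphere $\{x\in S^d:e\cdot x=a\}$, with $1-a\sim R_d^2(1-\alpha)$ as $\alpha\to1$. Almost every neuron of every optimal code is carried by a rotation of this sphere.*

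Hollow fields are thus exact optima at positive field size. The proof is in Sec. A.7.

## 7 Discussion

Our results separate two predictions of similarity preservation. Localization and tiling hold for the original objective on every smooth compact manifold, which confirms the central thesis of [1] without symmetry assumptions. Bell-shaped tuning does not follow from this objective. The truncated cosines of [1] depend on the power constraint that defines the surrogate. Within this theory, graded and centrally peaked tuning is therefore evidence of an additional cost, such as a cost on activity.

Some questions remain open. For $d=2,3,4$, which includes place cells in an arena, we have shown that the profile is unique, radial, characterized by (3), and neither a bell nor a shell, but we have no closed form. Theorem 3 gives no rate of convergence. Finally, our results concern global optima, and we have not analyzed online learning.

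## References

[1] A. M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D. B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.

[2] C. Pehlevan, D. B. Chklovskii. A Hebbian/anti-Hebbian network derived from online non-negative matrix factorization can cluster and discover sparse features. *Asilomar*, 2014.

[3] C. Pehlevan, S. Mohan, D. B. Chklovskii. Blind nonnegative source separation using biological neural networks. *Neural Computation* 29, 2017.

[4] S. Qin, S. Farashahi, D. Lipshutz, A. M. Sengupta, D. B. Chklovskii, C. Pehlevan. Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning. *Nature Neuroscience* 26, 2023.

[5] M. Tepper, A. M. Sengupta, D. B. Chklovskii. Clustering is semidefinitely not that hard: Nonnegative SDP for manifold disentangling. *JMLR* 19, 2018.

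[6] S. Sridharan, Y. Bahroun, A. M. Sengupta. Flexible online representation learning based on similarity matching. arXiv:2606.01546.

[7] W. Dorrell, P. E. Latham, J. Whittington. Convex efficient coding. *ICLR*, 2026.

[8] B. K. Ghosh, W.-M. Huang. The power and optimal kernel of the Bickel–Rosenblatt test for goodness of fit. *Annals of Statistics* 19:999–1009, 1991.

[9] O. Lopes. Uniqueness and radial symmetry of minimizers for a nonlocal variational problem. *Communications on Pure and Applied Analysis* 18, 2019.

[10] R. L. Frank, R. W. Matzke. Minimizers for an aggregation model with attractive–repulsive interaction. arXiv:2307.13769.

[11] J. M. Borwein, A. Straub, C. Vignat. Densities of short uniform random walks in higher dimensions. arXiv:1508.04729.

[12] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

# Supplementary Material

## A Details of Derivations

Throughout, $g$ is a smooth radial probability density supported in the unit ball of $\mathbb R^d$, and $g_\delta=\delta^{-d}g(\cdot/\delta)$. Constants $C$ may change from line to line.

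### A.1 Proof of Proposition 1

Up to a constant factor, $\|Q\|^2$ is the fourth power of the Schatten 4-norm of $y$. It is therefore convex and continuous in $y$, and it is at least $\varepsilon^{-d}\sum_a\|y_a\|_{L^2}^4$. The quadratic term $\langle K,Q\rangle$ is weakly continuous because $K$ has finite rank. Thus $F$ is coercive and weakly lower semicontinuous, and it attains its minimum.

Adding a small nonnegative function to $y_a$, and rescaling $y_a$, gives (2). Hence, almost everywhere on $\{y_a>0\}$,

$$\int K(x,x')y_a(x')\,d\mu_T(x')=\int Q(x,x')y_a(x')\,d\mu_T(x')\ge0 .$$

The left side is a positive multiple of $1-v(q_a)-|x-\bar x_a|^2/\varepsilon^2$, so $|x-\bar x_a|\le\varepsilon$. ∎

### A.2 Proof of Theorem 1

*Existence.* The supremum of $\Gamma$ is positive. Along a centered maximizing sequence, $v<\frac12$ and $U$ is bounded. A subsequence converges weakly to a probability measure $p$, which is centered because the second moments are bounded. By Fatou's lemma, $v$ and $U$ are lower semicontinuous. Since $U(p)>0$, the measure $p$ is a maximizer.

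*Necessary conditions.* Write $v=v(p)$, $U=U(p)$ and $c=(1-2v)/U>0$. The dilate of $p$ by $s$ has $\Gamma=(1-2s^2v)s^{d/2}/\sqrt U$. Stationarity at $s=1$ gives $v=d/(2d+8)$.

Define the positive semidefinite form

$$A(q,q')=(2\pi)^{-d}\,\mathrm{Re}\int|\hat p|^2\,\hat q\,\overline{\hat q'} .$$

Let $\phi$ be a smooth compactly supported probability density. Along $(1-\tau)p+\tau\phi$, the derivatives of $U$ and $v$ at $\tau=0$ are $4(A(p,\phi)-U)$ and $\int|z|^2\phi-v$. The derivative of $\log\Gamma$ is nonpositive, which gives $cA(p,\phi)\ge1-v-\int|z|^2\phi$. With $\tilde p$ the reflection of $p$, this says

$$c\,(p*\tilde p*p)(z)\ge1-v-|z|^2\quad\text{almost everywhere.}\tag{6}$$

*Sufficiency.* Now let $p$ be any centered probability measure with $U<\infty$ and $v<\frac12$ that satisfies (6) with $c=(1-2v)/U$. Let $q$ be a probability measure with finite variance and $A(q,q)<\infty$.

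The left side of (6) is nonnegative, so we may replace the right side by its positive part. Integrate against $q*g_\delta$ and let $\delta\to0$. By Cauchy–Schwarz, $|\hat p|^3|\hat q|$ is integrable, so dominated convergence gives

$$cA(p,q)\ge\int\big[1-v-|z|^2\big]_+\,dq\ge1-v-\int|z|^2\,dq .\tag{7}$$

For $q=p$, the two ends are equal. Thus $p$ is supported in $\{|z|^2\le1-v\}$. In particular, $\hat p$ is real analytic and nonzero almost everywhere, so $A$ is positive definite.

For centered $q$, Eq. (7) and $cA(p,p)=1-2v$ yield

$$cA(q,q)=cA(q-p,q-p)+2cA(p,q)-cA(p,p)\ \ge\ cA(q-p,q-p)+1-2v(q).$$

This is (4), which is trivial when $A(q,q)=\infty$. If $q\ne p$ and $U(q)<\infty$, it follows that

$$1-2v(q)<cA(q,q)\le c\sqrt{U(p)U(q)},$$

that is, $\Gamma(q)<\Gamma(p)$. So $p$ is the unique centered maximizer, and hence it is rotation invariant.

Finally, (3) is invariant under dilation. For symmetric $p$ with $v=d/(2d+8)$, it coincides with (6), because then $1-2v=8v/d$. ∎

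### A.3 Proof of Theorem 2(ii)

Let $d\ge5$, $\nu=\frac d2-1$, $\beta=\nu-\frac12$, and $\ell(t)=1-\frac d8(t-1)$. Write $\hat\sigma(\xi)=j(|\xi|)$. The normalized Bessel function $j$ and its derivatives are $O((1+\omega)^{-(d-1)/2})$, and

$$f(t)\propto\int_0^\infty j(\omega)^3\,j(\omega\sqrt t)\,\omega^{d-1}\,d\omega .\tag{8}$$

Hence $f$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and $U(\sigma)=f(1)$. If $d\ge6$, then also $f'(t)=O(t^{-1/2})$ near zero. By Theorem 1(ii), it suffices to prove the following.

**Lemma 1.** *$f(t)>f(1)\ell(t)$ for all $t\ge0$ with $t\ne1$, and $f''(1)>0$.*

*Proof.* The cosine $u$ of the angle between two independent uniform directions has density proportional to $(1-u^2)^\beta$. It follows that $\sigma*\sigma$ has density proportional to $s^{-1}[4-s^2]_+^\beta$ at distance $s$, which gives the formula for $Q_d$. Averaging this density over a unit sphere centered at distance $r=\sqrt t$ gives, for $0<t<9$,

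$$f(t)\propto t^{-\nu}\int_{|r-1|}^{\min(2,\,r+1)}G^\beta\,ds,\tag{9}$$

where

$$G=(4-s^2)\big((r+1)^2-s^2\big)\big(s^2-(r-1)^2\big)=s^2(s^2-t-3)^2-4(t-1)^2 .$$

In particular, $f>0$ on $(0,9)$. Since $\ell$ changes sign at $t_0=1+8/d<9$, only $t<t_0$ needs to be considered.

*Case $d=5$.* Here $\beta=1$. Up to a common positive factor, (9) evaluates to

$$f=\begin{cases}t^2-42t+105,&r\le1,\\[2pt] \dfrac{-r^7+42r^5-105r^4-105r^3+378r^2-81}{2r^3},&1\le r\le3.\end{cases}$$

Then $f(1)\ell=104-40t$, and

$$f-f(1)\ell=\begin{cases}(t-1)^2,&r\le1,\\[2pt] \dfrac{(r-1)^2}{2r^3}\Big[8+(r-1)\big(89+251r+116r^2-3r^3-r^4\big)\Big],&1\le r\le3.\end{cases}$$

The bracket is positive, because $3r^3+r^4\le18r^2$ for $r\le3$. Both claims follow.

*Case $d\ge6$.* Let $\mathcal L=a_2\partial_t^2+a_1\partial_t+a_0$, with

$$\begin{aligned}a_2&=t(t-1)(t-9),\\ a_1&=(\nu+1)(t-1)(t-9)+2(2\nu-1)\,t(5-t),\\ a_0&=(2\nu-1)\big[(\nu-1)t+\nu+3\big].\end{aligned}$$

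We have

$$\mathcal L\big[t^{-\nu}G^\beta\big]=\beta t^{-\nu}\,\partial_s\Big[s(4-s^2)^2\big((t-3)s^2-(t+3)(t-1)\big)\,G^{\beta-1}\Big].\tag{10}$$

After division by $\beta t^{-\nu}G^{\beta-2}$, this is a polynomial identity in $s$ and $t$, affine in $\beta$, and it is verified by expanding.

For $t\neq1$, the limits in (9) are simple zeros of $G$. Since $\beta\ge\frac32$, we may differentiate twice under the integral, and the right side of (10) integrates to zero. Therefore $\mathcal Lf=0$ on $(0,9)$, where $t=1$ is included by continuity. (The recurrence for power series solutions of this equation appears in [11, Eq. (26)].) At $t=1$, the equation reads $f'(1)=-\frac d8f(1)$.

Let $Z=f'\ell-f\ell'$. Then $Z(1)=0$, $Z'=f''\ell$ and $(f/\ell)'=Z/\ell^2$. The differential equation gives

$$a_2Z'+a_1Z=-(a_0\ell+a_1\ell')f=(t-1)\,h(t)\,f,\tag{11}$$

where

$$h(t)=\tfrac12\nu(\nu+1)(\nu+2)-6+\tfrac12(\nu^2-1)(\nu-2)\,t .$$

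Since $\nu\ge2$, we have $h\ge6$ for $t\ge0$. The function $J=t^{\nu+1}\big(|t-1|(9-t)\big)^{1-2\nu}$ satisfies $J'/J=a_1/a_2$. So, on each of $(0,1)$ and $(1,9)$,

$$(JZ)'=-\frac{J\,h\,f}{t(9-t)}<0 .$$

As $t\to0$, $JZ\to0$, and therefore $Z<0$ on $(0,1)$. At $t_0$ we have $Z=\frac d8f(t_0)>0$, and therefore $Z>0$ on $(1,t_0]$. Thus $f/\ell$ has its strict minimum over $[0,t_0)$ at $t=1$.

Finally, dividing (11) by $t-1$ and letting $t\to1$ gives $16(\nu-1)f''(1)=h(1)f(1)>0$. ∎

### A.4 Proof of Theorem 2(iii)

Let $d\ge2$, $p=p_d$, $c=c_d$ and $\hat p(\xi)=P(|\xi|)$. Suppose that $p$ has a radially nonincreasing density, with support the ball $B_R$. Then $p$ is a mixture of uniform measures on balls $B_r$, with a mixing law $\pi$ on $(0,R]$.

Inequality (6) becomes an equality when integrated against $p$. Consequently

$$c\,(p*p*p)(z)=1-v-|z|^2\quad\text{almost everywhere on }B_R.\tag{12}$$

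Convolutions of radially nonincreasing densities are radially nonincreasing. For $3r<R$, consider the part of $p*p*p$ in which all three radii are at most $r$. It has mass $\pi((0,r])^3$ and vanishes outside $B_{3r}$. It therefore drops by at least $\pi((0,r])^3/|B_{3r}|$ between the origin and radius $3r$. The remaining part is nonincreasing, and by (12) the total drop is $9r^2/c$. Hence

$$\pi((0,r])\le Cr^\gamma,\qquad\gamma=\tfrac{d+2}3 .$$

Because $d\ge2$, we have $1<\gamma<\frac{d+1}2$. The decay of the Fourier transform of a ball then gives

$$|P(\omega)|+|P'(\omega)|\le C\int(1+r\omega)^{-(d+1)/2}\,d\pi(r)\le C(1+\omega)^{-\gamma}.$$

Define

$$I(s)=\int_0^\infty\omega^{d+1}P(\omega)^3P(s\omega)\,d\omega .$$

Since $d+2-4\gamma=-\gamma<-1$, this function is $C^1$ on $(0,\infty)$. Let $p_s$ be the dilate of $p$ by $s$. Up to a fixed factor, $I(s)$ is the limit, as $\delta\to0$, of the distribution $-\nabla^2(p*p*p)$ tested against $p_s*g_\delta$. By (12), it is constant for $0<s<1$. Integration by parts now gives a contradiction:

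$$0=I'(1)=\frac14\int_0^\infty\omega^{d+2}(P^4)'\,d\omega=-\frac{d+2}4\,I(1)<0 .$$

For the second claim, apply (7) to the translate of $p$ by a vector $b$:

$$c\,(2\pi)^{-d}\int\hat p^{\,4}\,(1-\cos b\cdot\xi)\,d\xi\le|b|^2 .$$

Letting $b\to0$ along each axis and using Fatou's lemma gives $\int|\xi|^2\hat p^{\,4}<\infty$. For a sphere, the radial integrand is asymptotically $\omega^{3-d}$ times the fourth power of a cosine, so this integral diverges when $d\le4$. ∎

### A.5 Proof of Theorem 3

For a function $h$ of the radius, write $h_\varepsilon(x,x')=h(|x-x'|/\varepsilon)$. Let $\chi=\mathbf 1_{[0,2]}$ and $\kappa=\int Q_d^2\int\rho^2$. Put

$$p^\delta=p_d*g_\delta,\qquad Q^\delta=c_d\,p^\delta*p^\delta,$$

with $\delta$ so small that $p^\delta$ is supported in the unit ball. Then $Q^\delta$ is smooth, and $Q^\delta\to Q_d$ in $L^2(\mathbb R^d)$.

**Step 1: averages over the data.** Let $h$ be bounded, piecewise continuous and compactly supported, and let $\varphi$ be continuous. Then, in probability,

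$$\langle\varphi(x),h_\varepsilon\rangle\to\int_{\mathbb R^d}h(|z|)\,dz\ \int_M\varphi\rho^2\,d\mathrm{vol}.\tag{13}$$

For $T=\infty$, this follows by using local coordinates at scale $\varepsilon$. For finite $T$, the diagonal terms contribute $O(1/(T\varepsilon^d))$. The other terms form $(1-1/T)$ times a U-statistic, whose mean is the value at $T=\infty$ and whose variance is $O(1/T+1/(T^2\varepsilon^d))$.

**Step 2: upper bound.** Partition $M$ into at most $m$ sets $M_a$ of diameter $O(m^{-1/d})=o(\varepsilon)$, and choose $b_a\in M_a$. Consider the trial network

$$\tilde y_a(x)=\big(c_d\,\varepsilon^{-d}\,\mathrm{vol}(M_a)\big)^{1/2}\,p^\delta(|x-b_a|/\varepsilon).$$

Its similarity is a Riemann sum for the convolution defining $Q^\delta$. It equals $Q^\delta_\varepsilon+o(1)$ uniformly, and it vanishes for $|x-x'|>2\varepsilon$. By (13),

$$F(\tilde y)\to\int_{\mathbb R^d}\Big[(Q^\delta)^2-2(1-|z|^2)Q^\delta\Big]\,dz\ \int_M\rho^2\,d\mathrm{vol}.$$

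As $\delta\to0$, this tends to $-\kappa$, because $\int(1-|z|^2)Q_d=c_d(1-2v(p_d))=\int Q_d^2$. So, for each $\tau>0$, the minimizers satisfy $F(y)\le-\kappa+\tau$ with probability tending to one.

**Step 3: the total weight is bounded.** Let $W=\sum_aw_a$. By Proposition 1, $W=\langle\chi_\varepsilon,Q\rangle$. Since $F(y)\le0$ and $K\le1$,

$$\|Q\|^2\le2W\le2\|\chi_\varepsilon\|\,\|Q\| .$$

Hence $W\le2\|\chi_\varepsilon\|^2\le C$ with probability tending to one.

**Step 4: the cost of one neuron.** Let $\mathcal S_\varepsilon$ be the set of centered probability measures on the closed unit ball of $\mathbb R^n$ that are carried by a translate of $M/\varepsilon$. It contains every profile $q_a$. Define

$$\mathcal E^\delta(q)=\iint Q^\delta(|z-z'|)\,dq\,dq-1+2v(q),$$

$$e(\eta)=\liminf_{\delta\to0}\ \liminf_{\varepsilon\to0}\ \inf\big\{\mathcal E^\delta(q):q\in\mathcal S_\varepsilon,\ \Delta(q)\ge\eta\big\}.$$

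**Lemma 2.** *$e(0)\ge0$, and $e(\eta)>0$ for $\eta>0$.*

*Proof.* We may assume $e(\eta)<\infty$. Fix $\delta$ in a sequence realizing the outer limit, and take a weakly convergent sequence of measures realizing the inner limit. A member of $\mathcal S_\varepsilon$ is supported within $O(\varepsilon)$ of an affine $d$-plane. The weak limit $q^\delta$ is therefore carried by a $d$-plane. This plane contains the origin because $q^\delta$ is centered, and we identify it with $\mathbb R^d$.

Both $\mathcal E^\delta$ and $\Delta$ are weakly continuous on measures in the unit ball. So $W_1(q^\delta,p_d)\ge\eta$, and the inner limit equals

$$\mathcal E^\delta(q^\delta)=\frac{c_d}{(2\pi)^d}\int\hat p_d(\xi)^2\,\hat g(\delta\xi)^2\,|\widehat{q^\delta}(\xi)|^2\,d\xi-1+2v(q^\delta).$$

Pass to a weak limit $q$ as $\delta\to0$. It is centered, and $W_1(q,p_d)\ge\eta$. Fatou's lemma gives $e(\eta)\ge\mathcal E(q)$, and Theorem 1(iii) completes the proof. ∎

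**Step 5: completing the square.** The definitions give the exact identity

$$F(y)+\|Q^\delta_\varepsilon\|^2=\|Q-Q^\delta_\varepsilon\|^2+2\sum_aw_a\,\mathcal E^\delta(q_a).\tag{14}$$

Fix $\eta,\tau>0$ and let $\theta=\min(e(\eta),1)$. Take $\delta$ small, and then $\varepsilon$ small. By Lemma 2, $\mathcal E^\delta(q_a)\ge-\tau$ for all $a$, and $\mathcal E^\delta(q_a)\ge\theta/2$ whenever $\Delta(q_a)\ge\eta$. By Steps 1–3, with probability tending to one,

$$\|Q-Q^\delta_\varepsilon\|^2+\theta\sum_{a:\,\Delta(q_a)\ge\eta}w_a\ \le\ F(y)+\|Q^\delta_\varepsilon\|^2+2\tau W\ \le\ C\tau .\tag{15}$$

Here $C$ is independent of $\eta$, $\tau$ and $\delta$.

The middle expression is nonnegative, so $F(y)\ge-\kappa-C\tau$. Together with Step 2, this proves (i).

Since $\tau$ is arbitrary, the weight of the neurons with $\Delta(q_a)\ge\eta$ tends to zero. As $\Delta(q_a)\le2$ and $W$ is bounded, (ii) follows.

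By Proposition 1 and uniform continuity, $\sum_aw_a\varphi(\bar x_a)=\langle\varphi(x)\chi_\varepsilon,Q\rangle+o(1)$. Replacing $Q$ by $Q^\delta_\varepsilon$ changes this by $O(\sqrt\tau)$. Since $\int Q^\delta=c_d$, Eq. (13) gives (iii).

Finally, under $\mu\otimes\mu$, the distance $|x-x'|$ has density at most $Cr^{d-1}$ for small $r$. For $T=\infty$, therefore, $\|(Q^\delta-Q_d)_\varepsilon\|\le C\|Q^\delta-Q_d\|_{L^2(\mathbb R^d)}$. With (15), this gives (iv). ∎

### A.6 Proof of Corollary 1

*Part (i).* Parametrize each component of the curve by a periodic coordinate in which $\mu$ is Lebesgue measure. Let $S_h$ shift the first argument of a kernel by $h$, and let $\partial$ be the corresponding derivative.

Summing (2) over the neurons gives $\langle Q-K,S_{\pm h}Q\rangle\ge0=\langle Q-K,Q\rangle$. Hence

$$\|S_hQ-Q\|^2=\langle Q,(2-S_h-S_{-h})Q\rangle\le\langle(2-S_h-S_{-h})K,Q\rangle\le Ch^2\varepsilon^{-2}W .$$

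Thus $\varepsilon\|\partial Q\|\le C$. Each $y_a$ lies in the range of the integral operator $Q$, so it belongs to $H^1$ and is continuous.

Let $D=Q-Q^\delta_\varepsilon$. Since $Q_1$ is Lipschitz, $\varepsilon\|\partial D\|\le C$ uniformly in $\delta$. Apply the inequality $\sup u^2\le C\int u^2+2\int|uu'|$ to $u=D(\cdot,x')$, and integrate over $x'$:

$$\int D(x,x)^2\,d\mu\le C\varepsilon\|D\|^2+2\varepsilon\|D\|\,\|\partial D\| .$$

By (15), the right side is $O(\sqrt\tau)$. Since $Q^\delta(0)\to Q_1(0)=L^2$, we obtain

$$\sum_a\int y_a^2\,d\mu=\int Q(x,x)\,d\mu\to L^2=\tfrac65 .$$

Let $h_a$ be the $\mu$-average of $y_a$ over $I_a$, or zero if $\mu(I_a)=0$. Omitting the latter neurons from the last sum,

$$\sum_a\int(y_a-h_a\mathbf 1_{I_a})^2\,d\mu=\sum_a\int y_a^2\,d\mu-\sum_a\frac{\varepsilon\,w_a\,q_a(|z|\le L/2)^2}{\mu(I_a)} .$$

Extend $\rho$ to a positive continuous function on $\mathbb R^n$. Uniformly in $a$, we have $\mu(I_a)\le(1+o(1))\,\varepsilon L\rho(\bar x_a)$. Moreover, $q(|z|\le L/2)\to1$ as $\Delta(q)\to0$, because $p_1$ gives full mass to the open interval.

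By Theorem 3(ii), and by Theorem 3(iii) with $\varphi=1/\rho$, the last sum has lower limit at least $c_1/L=Q_1(0)=L^2$. The left side therefore tends to zero.

*Part (ii).* Let $N_a$ be the $\eta$-neighborhood of the sphere that attains $\Delta(q_a)$. It is covered by $O(\eta^{1-d})$ balls of radius $2\eta$, so $\mu(\bar x_a+\varepsilon N_a)\le C\varepsilon^d\eta$. By Cauchy–Schwarz,

$$\sum_a\int y_a^2\,d\mu\ge\frac1{C\eta}\sum_aw_a\,q_a(N_a)^2 .$$

By Theorem 3, the sum on the right tends to $c_d\int\rho^2>0$. Since $\eta$ is arbitrary, the left side diverges. ∎

### A.7 Proof of Theorem 4

Let $\Pi_k$ be the projection onto spherical harmonics of degree $k$. Its kernel is $N_kP_k(x\cdot x')$, where $N_k$ is the dimension of that space and $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$.

For a measure $p$ that is zonal about $e$, set $p_k=\int P_k(e\cdot x)\,dp$. The code of total weight $c$ spread uniformly over the rotations of $p$ has similarity $Q_*=c\sum_kp_k^2\,\Pi_k$. Define

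$$B(q,q')=\sum_k(cp_k^2+\lambda)\,\langle\Pi_kq,\Pi_kq'\rangle_{L^2(\mu)} .$$

The first-order condition is

$$B(p,p)=|\bar p|^2-\alpha,\qquad B(p,\phi)\ge\bar p\cdot\bar\phi-\alpha\quad\text{for all smooth probability densities }\phi.\tag{16}$$

*Part (i), existence.* Minimize

$$H(u)=\sum_kN_k(u_k^4+2\lambda u_k^2)-2u_1^2+2\alpha u_0^2$$

over nonnegative measures $u$ zonal about $e$. The functional is weakly lower semicontinuous and at least $u_0^4-2u_0^2$, so it has a minimizer.

If the zero code is not optimal, then (5) shows that some $q$ has $\lambda\|q\|^2<|\bar q|^2-\alpha$. This inequality survives averaging about the axis $\bar q$ and a slight smoothing. Small multiples of the resulting density, rotated to the axis $e$, have $H<0$. The minimizer $u$ is therefore nonzero.

Put $c=u_0^2$ and $p=u/u_0$. Rescaling $u$, and adding to it a small multiple of the zonal average of $\phi$, gives (16).

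*Part (i), sufficiency.* Suppose that $c>0$ and $p$ satisfy (16). Put $a=|\bar p|$, so that $a^2-\alpha=B(p,p)>0$. We claim that every probability measure $q$ satisfies

$$B(q,q)\ge|\bar q|^2-\alpha .\tag{17}$$

Put $b=|\bar q|$. The inequality is strict if $b^2\le\alpha$ or $B(q,q)=\infty$. Otherwise, rotate $q$ so that $\bar q$ points along $\bar p$, which changes neither side. Applying (16) to the Poisson smoothings of $q$ and passing to the limit gives $B(p,q)\ge ab-\alpha>0$. By Cauchy–Schwarz,

$$B(q,q)\ge\frac{B(p,q)^2}{B(p,p)}\ge\frac{(ab-\alpha)^2}{a^2-\alpha}=b^2-\alpha+\frac{\alpha(a-b)^2}{a^2-\alpha}.\tag{18}$$

The last step is the identity underlying Aczél's inequality. Since $\alpha\ge0$, this proves (17).

For every code, completing the square gives

$$F_\lambda(w)=-\iint Q_*^2+\iint(Q-Q_*)^2+2\int\big[B(q,q)-|\bar q|^2+\alpha\big]\,dw(q).$$

The last two terms are nonnegative, and both vanish for the code generated by $p$. That code is therefore optimal. Every optimal code has $Q=Q_*$, and almost all of its neurons attain equality in (17), and hence throughout (18). If $\lambda>0$, then $B$ is positive definite, and equality in Cauchy–Schwarz forces the rotated $q$ to equal $p$.

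*Part (ii).* Let $p$ be uniform on $\{e\cdot x=a\}$, where $a=\cos\psi$. Define

$$\Phi_a(b)=\sum_kN_kP_k(a)^3P_k(b),\qquad f_\psi(t)=\psi^d\,\Phi_a\big(1-t(1-a)\big).$$

We use the following classical facts; for the last two, see [12, Theorems 7.32.2 and 8.1.1].

- $N_k$ is asymptotic to a constant times $k^{d-1}$.
- $P_k'$ equals $k(k+d-1)/d$ times the polynomial $P_{k-1}$ belonging to $S^{d+2}$.
- $|P_k(\cos\vartheta)|\le C(1+k\vartheta)^{-(d-1)/2}$ for $0\le\vartheta\le\pi/2$.
- $P_k(\cos(\omega/k))\to j(\omega)$ locally uniformly as $k\to\infty$.

The series for $\Phi_a$ converges uniformly. Its sum is nonnegative, since $\Phi_a(e\cdot x)$ is the density of a three-step random walk on the sphere. With $\lambda=0$, we have $B(p,q)=c\int\Phi_a(e\cdot x)\,dq$.

The series for $f_\psi$ is an approximate Riemann sum, with mesh $\psi$, for the integral (8). Its $k$-th term is $O(\psi(1+k\psi)^{-(d-1)/2})$. On $[\frac12,2]$, the first two derivatives of this term are $O(\psi(1+k\psi)^{3-d})$. Both exponents are below $-1$ when $d\ge5$. As $\psi\to0$, therefore, $f_\psi$ converges to a positive multiple of $f$, uniformly on $[0,9]$ and in $C^2([\frac12,2])$.

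By Lemma 1, for small $\psi$, the function $f_\psi$ lies strictly above its tangent at $1$ on $[0,9]\setminus\{1\}$. For $t>9$, the tangent is negative while $f_\psi\ge0$. Also $\Phi_a'(a)>0$. Set

$$c=\frac a{\Phi_a'(a)},\qquad\alpha=a^2-c\,\Phi_a(a).$$

The tangent inequality becomes $c\,\Phi_a(b)\ge ab-\alpha$, with equality only at $b=a$. This gives (16).

The threshold $\alpha$ is continuous in $a$, and $f'(1)=-\frac d8f(1)$ yields

$$1-\alpha\sim\Big(2+\frac8d\Big)(1-a)=\frac{1-a}{R_d^2}.$$

So every $\alpha<1$ sufficiently close to $1$ arises in this way. Finally, equality in (18) requires $c\int\Phi_a(e\cdot x)\,dq=\int(a\,e\cdot x-\alpha)\,dq$, which forces $q$ to be carried by $\{e\cdot x=a\}$. ∎
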